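\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\title{Short Proofs of Distortion Bounds for Social Choice\\ and Facility Assignment given Candidate Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anshelevich and Zhu showed that information about where the candidates lie in a metric space lets a mechanism compute near-optimal outcomes from the agents' rankings. We give short, self-contained proofs of their two central theorems. The first says that if agents and candidates both rank the candidates by distance, then a deterministic mechanism has distortion at most $3$ for the median cost and every higher percentile, and at most $5$ for the total cost. We prove it with a knockout: take two remaining candidates that are farthest from each other, hold a majority vote, and remove the loser. This needs only $m-1$ votes for $m$ candidates, and it also proves the original mechanism correct. The second says that, given the distances between facilities and each agent's top choice, a $\beta$-approximation algorithm for an assignment problem yields distortion at most $1+2\beta$, provided the distance cost is monotone and subadditive and the facility cost is nonnegative. We obtain it from a single estimate, applied twice.
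\end{abstract}

\section{Introduction}

A town that wants to open a clinic can ask its residents to rank the possible sites, but it can hardly ask what each site would cost them. The same difficulty arises in electing a candidate or in matching students to schools. In the metric model of such problems, agents and facilities are points, costs are distances, and a mechanism sees only the rankings that these distances induce. Its \emph{distortion} is the worst-case ratio between the cost of its outcome and the optimal cost.

Anshelevich and Zhu \cite{AZ} pointed out that much is often known about the facilities even when little is known about the agents. They exploited this with two mechanisms. One is a voting rule with distortion $3$ for the median cost. The other, which they call their main result for facility assignment, is a general reduction with distortion $1+2\beta$. The purpose of this paper is to prove both theorems in full, using nothing about distances beyond the triangle inequality and importing no lemmas.

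\subsection{Our Contributions}

We begin with social choice, where agents and candidates both rank the candidates. The proof of the median bound in \cite{AZ} passes through six lemmas, three of them quoted from \cite{ABP}. It builds the majority graph, computes a partial order on distances and closes it under cycles, and adds edges to the graph. It then shows by contradiction, using a second graph, that some candidate has an edge to all the others. We replace this construction with one observation:

\begin{quote}
\emph{If a candidate loses a majority vote to the remaining candidate farthest from it, then it can be discarded: whoever wins in the end is no farther from it than the candidate that beat it.}
\end{quote}

A vote between two mutually farthest candidates always produces such a loser, so we can keep discarding until one candidate is left. This gives distortion $3$ for the median and all higher percentiles, together with distortion $5$ for the total cost (Theorem~\ref{thm:vote}). The same argument proves these bounds for the original algorithm of \cite{AZ} (Corollary~\ref{cor:original}).

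We then turn to facility assignment, where the distances between facilities and the agents' top choices are known. The reduction moves every agent to its top choice and solves the resulting instance. The proof in \cite{AZ} tracks five distance vectors through separate bounds on the agents' displacement, the computed solution, and the optimum. We use one bound in their place: the move changes the cost of \emph{every} assignment by at most the distance cost of the optimum. The factor $1+2\beta$ then takes one line (Theorem~\ref{thm:reduction}). The original proof of this theorem was already elementary, and here our gain lies in the organization of the argument. The new idea of the paper is the knockout. Table~\ref{tab} lists what we recover.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|c|l|l|}
\hline
Objective & Information & Bound & In \cite{AZ} & Here\\ \hline
Median, higher percentiles & agents' and candidates' rankings & $3$ & Thms.\ 3.9, 3.12 & Sec.~\ref{sec:vote}\\
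Total cost, same winner & agents' and candidates' rankings & $5$ & Thm.\ 3.16 & Sec.~\ref{sec:vote}\\
Facility assignment & top choices, facility distances & $1+2\beta$ & Thm.\ 5.1 & Thm.~\ref{thm:reduction}\\
Total cost, single winner & top choices, facility distances & $3$ & Thm.\ 3.2 & Cor.~\ref{cor:exact}\\ \hline
\end{tabular}
\caption{Upper bounds on distortion proved in this paper. The third row assumes a monotone subadditive distance cost, a nonnegative facility cost, and a $\beta$-approximation algorithm for known distances. Numbering follows the May 2018 version of \cite{AZ}.}
\label{tab}
\end{table}

\subsection{Discussion and Related Work}

Metric distortion was introduced by Anshelevich, Bhardwaj, and Postl \cite{ABP}. For the total cost, distortion $3$ is now known to be achievable from the agents' rankings alone \cite{GHS}, by a very simple rule \cite{KK}. This does not supersede the median theorem, since with that information no deterministic rule has median distortion below $5$ \cite{ABP}. We are not aware of an earlier proof of the median theorem other than that of Anshelevich and Zhu.

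Several ingredients of our voting proof are borrowed. The sufficient condition $(\star)$ below is from \cite[Lemma 3.6]{AZ}, and the estimates that turn it into a cost bound go back to \cite{ABP}. What we change is how a candidate satisfying it is found. To find mutually farthest candidates we follow pointers, as the nearest-neighbor chain method of clustering does for mutually nearest points (see \cite{Mullner}). Ties are handled by the remark, also used in \cite{AZ}, that a cycle of weak inequalities consists of equalities. Knockouts were studied by Anagnostides, Fotakis, and Patsilinakos \cite{AFP}, who showed that pairing off the candidates arbitrarily in rounds has distortion $\Theta(\log m)$ for the total cost. Our result shows that the candidates' own rankings suffice to schedule the $m-1$ votes so that the distortion is constant.

The reduction itself is the one in \cite{AZ}. Bounding the change in a solution's cost by the movement of the clients is a familiar device in clustering \cite{GMMMO,HM}. Among recent papers, Voudouris \cite{V} adapts the original chain of inequalities to group-fair objectives. Gkatzelis et al.\ \cite[Lemma 3.3]{GKRSV} use the same two-sided triangle inequality as we do, for the total cost, in order to transfer a lower bound.

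\section{Model and Notation: Social Choice}
\label{sec:model}

There is a set $\A$ of $n$ agents and a set $\F$ of $m$ candidates, also called facilities. They lie in a space with an unknown metric $d$, and several of them may share a location. Each agent $i$ has a strict ranking of $\F$ that is \emph{consistent} with $d$: if $i$ prefers $P$ to $Y$, then $d(i,P)\le d(i,Y)$. In Section~\ref{sec:vote}, each candidate also ranks the other candidates consistently with $d$. Ties in distance may be broken arbitrarily and independently in every ranking.

For distinct candidates, we say that $P$ \emph{beats} $Y$ if at least $n/2$ agents prefer $P$ to $Y$. Of any two candidates, at least one beats the other.

\paragraph{Social cost and distortion.}
The total cost of $Y$ is $SC(Y)=\sum_{i}d(i,Y)$. Let $q_k(Y)$ be the $k$-th smallest of the $n$ distances $d(i,Y)$. As in \cite{AZ}, the median cost is $q_k$ with $k=\lfloor n/2\rfloor+1$. The higher percentiles, up to the maximum cost $q_n$, correspond to larger $k$. An outcome has distortion at most $\rho$ if its cost is at most $\rho$ times the optimal cost in every metric consistent with the given information.

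\section{Distortion of Social Choice Mechanisms}
\label{sec:vote}

\subsection{Distortion of the Farthest-Pair Knockout}

If the distances between candidates are known, our mechanism is simply this: hold a vote between the two remaining candidates that are farthest apart, remove the loser, and repeat. Algorithm~\ref{alg} finds a suitable pair from rankings alone.

\begin{algorithm}[htb]
\caption{The farthest-pair knockout.}
\label{alg}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{The agents' and the candidates' rankings of the candidates.}
\Output{A winner $W$.}
$S\leftarrow\F$\;
\While{$|S|>1$}{
Let each $Z\in S$ point to the member $f(Z)$ of $S\setminus\{Z\}$ that it ranks last.\;
Follow pointers until some candidate $A$ repeats, and let $B=f(A)$.\;
Remove from $S$ one of $A,B$ that is beaten by the other.\;
}
\Return the only member $W$ of $S$.
\end{algorithm}

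\begin{lemma}
\label{lem}
The winner $W$ of Algorithm~\ref{alg} has the following property:
\begin{equation}
\text{every $Y\ne W$ is beaten by some $P$ with } d(Y,W)\le d(Y,P). \tag{$\star$}
\end{equation}
\end{lemma}

\begin{proof}
Consider the round in which $Y$ is removed, and let $P$ be its opponent, so that $\{Y,P\}=\{A,B\}$. Each $Z\in S$ is among the candidates that $f(Z)$ could have pointed to, so $d(Z,f(Z))\le d(f(Z),f(f(Z)))$. Hence all pointers on the cycle through $A$ and $B$ have the same length, namely $d(Y,P)$. Since $W$ is still in $S$, we get $d(Y,W)\le d(Y,f(Y))=d(Y,P)$.
\end{proof}

\begin{theorem}
\label{thm:vote}
Any candidate $W$ satisfying $(\star)$, and in particular the winner of Algorithm~\ref{alg}, has distortion at most $3$ for every $q_k$ with $n/2<k\le n$, and at most $5$ for the total cost.
\end{theorem}

\begin{proof}
Fix $Y\ne W$ and take $P$ from $(\star)$. At least $n/2$ agents prefer $P$ to $Y$, and each such agent $i$ satisfies
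\begin{equation}
\label{eq:half}
d(Y,W)\le d(Y,P)\le d(i,Y)+d(i,P)\le 2d(i,Y).
\end{equation}
As $k>n/2$, one of these agents is among the $k$ agents nearest to $Y$, so $d(Y,W)\le 2q_k(Y)$. Those $k$ agents are therefore all within $3q_k(Y)$ of $W$, which means that $q_k(W)\le 3q_k(Y)$.

Summing \eqref{eq:half} over the agents who prefer $P$ to $Y$ gives $\frac n2\, d(Y,W)\le 2SC(Y)$. Thus $SC(W)\le SC(Y)+n\,d(Y,W)\le 5SC(Y)$.
\end{proof}

This completes the proof of the median theorem. Algorithm~\ref{alg} runs in polynomial time and holds exactly $m-1$ votes. A Condorcet winner, meaning a candidate preferred to each of the others by a strict majority, is never beaten and so is always elected.

\subsection{The Mechanism of Anshelevich and Zhu}

The theorems in \cite{AZ} are stated for a particular mechanism, their Algorithm~2, so we check that it is covered too. Write $\{Y,Z\}\preceq\{Y,Z'\}$ when $Y$ ranks $Z$ no lower than $Z'$, and extend $\preceq$ by transitivity. Their mechanism returns a Condorcet winner if there is one. Otherwise it returns any $W$ such that every $Y\ne W$ is beaten by some $P$ with $\{Y,W\}\preceq\{Y,P\}$. The case $P=W$ corresponds to an edge of the majority graph, and the other cases correspond to the edges that they add.

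\begin{corollary}
\label{cor:original}
This mechanism always has an output, and every possible output satisfies the bounds of Theorem~\ref{thm:vote}.
\end{corollary}

\begin{proof}
The relation $\{Y,W\}\preceq\{Y,P\}$ implies $d(Y,W)\le d(Y,P)$, so every output satisfies $(\star)$; for a Condorcet winner take $P=W$. For existence, note that each comparison in the proof of Lemma~\ref{lem} is read off one candidate's ranking. That proof therefore gives $\{Y,W\}\preceq\{Y,f(Y)\}\preceq\{Y,P\}$, where the second step follows the cycle. So the knockout winner qualifies.
\end{proof}

\section{Model and Notation: Facility Assignment Problems}

Agents and facilities are as in Section~\ref{sec:model}. We are now given the distances between facilities and the top choice $T_i$ of each agent $i$. An \emph{assignment} is a map $z:\A\to\F$. An arbitrary nonempty set of assignments, which does not depend on $d$, is declared \emph{valid}. This can express capacities, a limit on the number of open facilities, or the requirement of a single winner.

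\paragraph{The cost of an assignment.}
Let $s(z)$ be the vector with entries $d(i,z(i))$. The cost of $z$ is
\[
c(z)=c_f(z)+c_d(s(z)).
\]
The \emph{facility cost} $c_f$ is any function of the assignment alone. The \emph{distance cost} $c_d:\mathbb{R}_{\ge0}^n\to\mathbb{R}_{\ge0}$ is monotone and subadditive, so that
\begin{equation}
\label{eq:sub}
u\le v+w\ \text{ coordinatewise}\quad\Longrightarrow\quad c_d(u)\le c_d(v)+c_d(w).
\end{equation}
The sum and the maximum are the standard examples.

\paragraph{The projected problem.}
Moving each agent $i$ to $T_i$ replaces $s(z)$ by the vector $\tilde s(z)$ with entries $d(T_i,z(i))$, and replaces $c(z)$ by $\tilde c(z)=c_f(z)+c_d(\tilde s(z))$. The valid assignments stay the same. All agent--facility distances in this problem are known, so an ordinary approximation algorithm can be run on it.

\section{Distortion of Facility Assignment Problems}

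\begin{theorem}
\label{thm:reduction}
Let $c_d$ be monotone and subadditive, let $\beta\ge1$, and let $x$ be a valid assignment with $\tilde c(x)\le\beta\,\tilde c(y)$ for all valid $y$. Then, for every consistent metric and every valid $y$,
\[
c(x)\le\beta\,c_f(y)+(1+2\beta)\,c_d(s(y)).
\]
In particular, if $c_f\ge0$, then $x$ has distortion at most $1+2\beta$.
\end{theorem}

\begin{proof}
Let $D=c_d(s(y))$. For every assignment $z$ and agent $i$,
\[
|d(i,z(i))-d(T_i,z(i))|\le d(i,T_i)\le d(i,y(i)),
\]
so \eqref{eq:sub} gives $|c(z)-\tilde c(z)|\le D$. Using this for $z=x$ and for $z=y$,
\[
c(x)\le\tilde c(x)+D\le\beta\,\tilde c(y)+D\le\beta\,(c(y)+D)+D=\beta\,c_f(y)+(1+2\beta)D.\qedhere
\]
\end{proof}

The first bound is the refined form noted in \cite{AZ}, in which the facility cost is multiplied only by $\beta$. The condition $c_f\ge 0$ is used implicitly in the last step of their proof, and Appendix~\ref{app} shows that it cannot be dropped.

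\begin{corollary}
\label{cor:exact}
Given the agents' top choices and the distances between facilities, distortion $3$ is achievable in polynomial time for choosing a single winner of minimum total cost, for minimum-weight bipartite matching, and for egalitarian (bottleneck) bipartite matching.
\end{corollary}

\begin{proof}
In each case $c_f=0$, the function $c_d$ is the sum or the maximum, and the projected problem can be solved exactly in polynomial time. Apply Theorem~\ref{thm:reduction} with $\beta=1$.
\end{proof}

Likewise, the ratios $\beta=1.488$, $2$, and $2.675$ used in \cite{AZ} for the projected uncapacitated facility location, $k$-center, and $k$-median problems give their bounds of $3.976$, $5$, and $6.35$.

\section{Conclusion}

Each of the two theorems rests on one fact. In social choice, the loser of a vote between mutually farthest candidates can be discarded for good. In facility assignment, moving the agents to their top choices changes every cost by at most the optimum's distance cost. The knockout also shows how little of the agents' rankings the median bound needs, namely the outcomes of $m-1$ adaptively chosen majority votes. It would be interesting to know how far the information required from the candidates can be reduced as well.

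\appendix
\section{Examples and Lower Bounds}
\label{app}

All examples lie on the real line and have two agents and a single winner. They are variants of the two-candidate example of \cite{ABP}.

\paragraph{No deterministic mechanism improves on $3$.}
Take two candidates at distance $2$ and two agents with opposite preferences. By symmetry, we may place the chosen candidate $U$ at $2$ and the other candidate $X$ at $0$. Put the supporter of $U$ at $1$. If the supporter of $X$ is at $0$, then $SC(U)=3$ and $SC(X)=1$. If instead it is at $-1$, then the median costs are $q_2(U)=3$ and $q_2(X)=1$.

\paragraph{The factor in Theorem~\ref{thm:reduction} is attained for every $\beta\ge1$.}
Let $c_d$ be the sum and let $c_f=0$. Place candidates $X$, $U$, and $W$ at $0$, $2$, and $\beta+1$. One agent is at $0$, and the other is at $1$ with top choice $U$. The projected costs of $X$, $U$, and $W$ are $2$, $2$, and $2\beta$, so choosing $W$ is a $\beta$-approximation. The true cost of $W$ is $1+2\beta$, while that of $X$ is $1$.

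\paragraph{The sign of the facility cost matters.}
In the previous example take $\beta=1$ and set $c_f\equiv-\frac12$. Then $W$ is still optimal for the projected problem. Its true cost is $\frac52$, against $\frac12$ for $X$, a ratio of $5>1+2\beta$.

\end{document}
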